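# Compatibility of stochastic Bayes factors: why, and when, the sharp constant is three

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic Bayes factor (SBF) framework of Egidi and Ntzoufras, a model is $\epsilon$-compatible with the data when the observed Bayes factor avoids both $\epsilon$-tails of its posterior-predictive distribution. Their calibration theorem states that the true model passes this check with limiting probability $1-2\epsilon$. We show that this fails even as a lower bound, and we find the guarantee that replaces it.

We consider iid data, a regular parametric true model, and any prior on a rival whose log-likelihood ratios form a totally bounded class with a square-integrable envelope. We assume that the centered log Bayes factor has atomless limits on the $\sqrt n$ scale. The tail favoring the rival then has asymptotic error at most $\epsilon$. Wherever the Kullback–Leibler distance to the rival is differentiable, the other tail has asymptotic error at most $2\epsilon$, and we determine all possible limit laws of the predictive $p$-value. The resulting guarantee $1-3\epsilon$ is sharp, and for $\epsilon\le1/4$ rivals with only three densities approach it. For unrestricted rivals, the best prior-averaged guarantee is $1-4\epsilon$.

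## 1 Introduction

Given data $\boldsymbol y=(y_1,\dots,y_n)$ and two models $\mathcal M_0,\mathcal M_1$, the Bayes factor (BF; Kass and Raftery, 1995) is the ratio $BF_{10}(\boldsymbol y)=m_1(\boldsymbol y)/m_0(\boldsymbol y)$ of their marginal likelihoods. García-Donato and Chen (2005) calibrated it against prior-predictive replications, and Robert (2014) suggested posterior-predictive ones. Egidi and Ntzoufras (2026), hereafter EN, built a model selection procedure on the latter idea.

That procedure first checks whether each model is compatible with the observed BF. Assuming posterior consistency and a continuous predictive distribution for the BF, Theorem 2 of EN states that

$$
\Pr(\text{the true model is }\epsilon\text{-compatible})\longrightarrow 1-2\epsilon. \tag{1}
$$

Earlier work bears on (1) in three ways.

1. *Asymptotically normal statistics.* Their posterior-predictive $p$-values are asymptotically uniform or conservative in regular models (Robins, van der Vaart and Ventura, 2000). Equality in (1) should therefore not be expected, but the discrepancy is on the safe side.

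2. *Other statistics.* Hjort, Dahl and Steinbakk (2006) studied non-uniform limits and their recalibration. Shen and Tokdar (2025) proved uniformity for a Kolmogorov–Smirnov statistic. A log BF need be neither asymptotically normal nor asymptotically pivotal when the rival has several best approximations to the truth, a situation studied since Berk (1966).

3. *Worst-case bounds.* On average over the prior, each tail has error at most $2\epsilon$ (Meng, 1994; see Barber and Ramdas, 2026, for finitely many replications). This gives the guarantee $1-4\epsilon$. Rubin-Delanchy and Lawson (2014) attained the factor two with parameter-dependent discrepancies, and left open the case of statistics that depend only on the data.

These results do not say which guarantee is right for a Bayes factor. Under the conditions of Section 2, and at parameter values where the distance to the rival is differentiable, we prove that the answer is $1-3\epsilon$. The two tails differ because a log marginal likelihood is a convex function of the empirical measure. We show that this convexity passes to a Gaussian limit without a Donsker condition, and Ehrhard's inequality then removes Meng's factor two from one tail. Our examples show that the factor cannot be lowered in the other tail, although the BF depends only on the data.

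Section 2 gives the setting and Section 3 the results. Section 4 derives a corrected compatibility rule, Section 5 constructs the extremal examples, and Section 6 discusses limitations. The general proofs are in Appendix A.

## 2 Definition and setting of the compatibility check

The model $\mathcal M_0$ has densities $p_\theta$, with $\theta$ in an open set $\Theta\subset\mathbb R^d$, all positive exactly on a common set $\mathcal Y$. The rival $\mathcal M_1$ has jointly measurable densities $q_\eta$, which may put mass outside $\mathcal Y$, and a prior $\Pi$. Both priors are proper and do not depend on $n$. The data are iid from $P_\theta$, and $P_\theta g$ denotes the expectation of $g$.

Let $\boldsymbol y^*$ be a posterior-predictive sample of size $n$ from $\mathcal M_0$. The SBF is the conditional law of $BF_{10}(\boldsymbol y^*)$, and the predictive $p$-values are

$$
\mathrm{pr}p^L=\Pr\{BF_{10}(\boldsymbol y^*)\le BF_{10}(\boldsymbol y)\mid\boldsymbol y\},\qquad \mathrm{pr}p^R=1-\mathrm{pr}p^L .
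$$

A small $\mathrm{pr}p^R$ means that the data are unexpectedly favorable to the rival. A small $\mathrm{pr}p^L$ means that they are unexpectedly favorable to $\mathcal M_0$.

**Definition 1 ($\epsilon$-compatibility; EN).** For $\epsilon\in(0,1/2)$, the model $\mathcal M_0$ is $\epsilon$-compatible if both $p$-values exceed $\epsilon$.

We use the following conditions at the true value $\theta$.

**(i) Regular true model.** The family is differentiable in quadratic mean at $\theta$, with score $s$ and nonsingular Fisher information, and $\mathrm{KL}(P_{\theta+h}\|P_\theta)=o(|h|)$. The prior has a density that is continuous and positive at $\theta$, and the Bernstein–von Mises approximation holds.

We reparametrize linearly so that the information is the identity, and put $\Delta_n=n^{-1/2}\sum_i s(y_i)$. The last requirement then says that the posterior of the local parameter $\sqrt n(\vartheta-\theta)$ is within $o_P(1)$ of $\mathcal N(\Delta_n,I)$ in total variation (van der Vaart, 1998, Chapter 10).

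**(ii) Compact rival.** The functions $f_\eta=\log(q_\eta/p_\theta)$ form a totally bounded subset of $L^2(P_\theta)$. They satisfy $|f_\eta|\le F$ on $\mathcal Y$, where $P_\vartheta F^2$ is bounded for $\vartheta$ near $\theta$.

**(iii) Asymptotic continuity.**

$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_t\Pr\big(|\log BF_{10}(\boldsymbol y)-t|\le\delta\sqrt n\big)=0 .
$$

The Kullback–Leibler distance to the rival is

$$
\kappa(\theta)=\operatorname*{ess\,inf}_{\eta\sim\Pi}\ \mathrm{KL}(p_\theta\|q_\eta).
$$

**Remark 1 (Scope).** Condition (ii) requires no entropy rate, identifiability or smoothness of $\Pi$. Given the envelope, it holds for log densities that are continuous in a parameter ranging over a compact metric space. It also holds for log densities in a Hölder ball of any positive order on a bounded domain.

Condition (iii) is a large-sample version of the continuity assumption of EN. Theorem 1 shows that it follows from (i) and (ii) when $\nabla\kappa(\theta)\ne0$. It excludes the usual nested comparison in which the rival contains $P_\theta$.

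## 3 Calibration properties of stochastic Bayes factors

### 3.1 Convexity of the log BF

Define

$$
\ell_n=\log\int e^{\sum_i f_\eta(y_i)}\,\Pi(d\eta),\qquad T_n=\frac{\ell_n-\mathrm E\ell_n}{\sqrt n},\qquad M^2=P_\theta F^2 .
$$

Under (ii), the empirical process indexed by the $f_\eta$ need not converge. Nevertheless, $T_n$ behaves like a convex function of finitely many Gaussian variables.

**Proposition 1 (Convex approximation).** *Assume (i) and (ii). Then $\log BF_{10}=\ell_n+O_P(\log n)$, and $(T_n,\Delta_n)$ is tight. Let $(T,\Delta)$ be a subsequential limit in law, and let $0<\delta<1/4$. One can realize $(T,\Delta)$ jointly with a finite-dimensional standard Gaussian vector $W$, independent of $\Delta$, so that*

$$
\mathrm E\big(|T-\Psi(\Delta,W)|\wedge1\big)\le2\delta \tag{2}
$$

*for a convex $M$-Lipschitz function $\Psi$. If $\kappa$ is differentiable at $\theta$ and $a=-\nabla\kappa(\theta)$, then also*

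$$
|\Psi(x,w)-\Psi(0,w)-a\cdot x|\le2\delta|x|\quad\text{for all }x,w. \tag{3}
$$

The proof is in Appendix A.2.

### 3.2 Limit laws of the predictive $p$-value

Let $Z$ be standard normal, with distribution function $\Phi$ and density $\phi$. For a function $\psi$, put

$$
K_\psi(z)=\int\Phi\big(\psi(z)-\psi(z')\big)\phi(z')\,dz' .
$$

**Theorem 1 (Limit laws).** *Assume (i) and (ii), and let $\kappa$ be differentiable at $\theta$.*

*(I) If $\nabla\kappa(\theta)\neq0$, then (iii) holds. Every subsequential limit law of $\mathrm{pr}p^L$ is that of $K_\psi(Z)$, for a convex, nondecreasing, Lipschitz function $\psi:\mathbb R\to\mathbb R$.*

*(II) If $\nabla\kappa(\theta)=0$ and (iii) holds, then $\mathrm{pr}p^L$ is asymptotically uniform.*

*Conversely, every law described in (I) is the limit law for some pair of models and some $\theta$ satisfying the assumptions of (I).*

Appendix A.3 proves (I) and (II), and Section 5.1 proves the converse.

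**Remark 2 (The classical case).** A linear $\psi$ gives $K_\psi(Z)=\Phi(\rho Z)$ with $0\le\rho<1$. These laws and the uniform law are those found by Robins et al. (2000). The other laws in Theorem 1 need not be conservative.

### 3.3 Model compatibility

**Theorem 2 (Guarantee).** *Assume (i)–(iii), and let $\epsilon\in(0,1/2)$.*

*(I) We have $\limsup_n\Pr(\mathrm{pr}p^R\le\epsilon)\le\epsilon$.*

*(II) If $\kappa$ is differentiable at $\theta$, then $\limsup_n\Pr(\mathrm{pr}p^L\le\epsilon)\le2\epsilon$, and hence*

$$
\liminf_{n\to\infty}\Pr(\mathcal M_0\text{ is }\epsilon\text{-compatible})\ge1-3\epsilon .
$$

*If (i) and (ii) hold throughout $\Theta$, then $\kappa$ is differentiable at Lebesgue almost every $\theta$.*

The proof is in Appendix A.4. To state how far this guarantee can be improved, write

$$
C(\theta)=\limsup_{n\to\infty}\Pr\nolimits_\theta(\mathcal M_0\text{ is }\epsilon\text{-compatible}).
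$$

**Theorem 3 (Sharpness).** *Let $\epsilon\in(0,1/2)$ and $\zeta>0$. Each of the following occurs for a pair of models with an almost surely consistent posterior and a continuous SBF distribution.*

*(I) At every $\theta$, conditions (i)–(iii) hold, $\kappa$ is differentiable, and $C(\theta)\le(1-3\epsilon)_++\zeta$. For $\epsilon\le1/4$, the rival can consist of three densities, each equivalent to every $p_\theta$.*

*(II) At every $\theta$, conditions (i) and (iii) hold, and $C(\theta)\le(1-4\epsilon)_++\zeta$.*

*(III) At one value of $\theta$, conditions (i)–(iii) hold, $\kappa$ is not differentiable, and $C(\theta)\le\zeta$.*

Section 5 gives the constructions. They satisfy the hypotheses of Theorem 2 of EN, so for small $\zeta$ they contradict (1). Table 1 compares the worst cases.

**Table 1.** Supremum of the limiting probability that the true model is incompatible.

| Class of comparisons | Supremum | Source |
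|---|---|---|
| Asymptotically linear, nondegenerate log BF | $2\epsilon$ | Robins et al. (2000) |
| Conditions (i)–(iii), differentiable $\kappa$ | $\min(3\epsilon,1)$ | Theorems 2 and 3(I) |
| Any rival, continuous SBF, prior average | $\min(4\epsilon,1)$ | Meng (1994) and Theorem 3(II) |

**Remark 3 (Interpretation).** Suppose that the part of the log BF unrelated to the score has an atom. The score term breaks these ties, and a replicated score is equally likely to fall on either side of the observed one. When that term is relatively small, the check acts as a mid-$p$-value, whose error can be twice the nominal level (Rubin-Delanchy, Heard and Lawson, 2019). A convex function of Gaussian variables can have an atom only at its minimum (Tsirelson, 1975), so only one tail is affected.

## 4 A corrected procedure for checking compatibility

Theorem 2 suggests unequal thresholds for the two tails.

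**Algorithm 1 (Compatibility at level $\alpha\in(0,1)$).**

1. Orient the BF with the model being checked in the denominator.
2. Compute $\mathrm{pr}p^L$ and $\mathrm{pr}p^R$ under that model's posterior-predictive distribution.
3. Choose $\epsilon_L,\epsilon_R\in(0,1/2)$ with $2\epsilon_L+\epsilon_R\le\alpha$.
4. Declare the model compatible if $\mathrm{pr}p^L>\epsilon_L$ and $\mathrm{pr}p^R>\epsilon_R$.

Under the assumptions of Theorem 2(II), the true model passes with asymptotic probability at least $1-\alpha$. Section 5.1 shows that the constraint in step 3 is necessary for such a guarantee. In particular, $\epsilon_L=\epsilon/2$ and $\epsilon_R=\epsilon$ restore $1-2\epsilon$ as a lower bound. A check that uses only $\mathrm{pr}p^R$ needs neither a correction nor differentiability of $\kappa$.

## 5 Examples

In Sections 5.1–5.3, an observation is a pair $(X,V)$ with independent components. Under $\mathcal M_0$, we have $X\sim\mathcal N(\theta,1)$, the prior is uniform on $\Theta=(1,2)$, and $V$ has a known law $H_0$. Under $\mathcal M_1$, we have $X\sim\mathcal N(0,1)$ and $V\sim H_\eta$. Condition (i) holds, and $BF_{10}=B_n^XB_n^V$, where

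$$
\log B_n^X=-\log\int_1^2e^{\vartheta\sum_iX_i-n\vartheta^2/2}d\vartheta=-\frac{n\theta^2}2-\theta\sqrt n\,\Delta_n+O_P(\log n).
$$

In each example $0<B_n^V<\infty$. Since $B_n^X$ is strictly monotone in $\sum_iX_i$, the SBF distribution is continuous. The posterior of $\theta$ is almost surely consistent. Also $BF_{10}\to0$ almost surely, because $B_n^X\to0$ and $B_n^V$ is a nonnegative supermartingale.

Suppose that $n^{-1/2}\log B_n^V$, after centering, converges in law to $\xi$. Then (iii) holds, and Lemma 3 in Appendix A.1 gives

$$
\mathrm{pr}p^L\Rightarrow \mathrm E\Big[\Phi\Big(\frac{\xi-\xi'}{\sqrt2\,\theta}\Big)\,\Big|\,\xi\Big], \tag{4}
$$

where a prime denotes an independent copy. If $\xi=L\xi_0$ and $L\to\infty$, the right side converges almost surely, uniformly in $\theta$, to

$$
\Pr(\xi_0'<\xi_0\mid\xi_0)+\tfrac12\Pr(\xi_0'=\xi_0\mid\xi_0). \tag{5}
$$

### 5.1 A rival for every convex function

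Let $\psi$ be convex, nondecreasing and $L$-Lipschitz, normalized by $\psi(0)=0$. Its supporting lines at the rationals give $\psi(z)=\sup_{j\ge1}(u_jz-c_j)$, with $u_j\in[0,L]$ and $c_j\ge0$. For $0<t<1$, take

$$
H_0=\mathcal N(0,1)\otimes\mathcal U(0,1),\qquad H_{j,t}=\mathcal N(u_j,1)\otimes\mathcal U\big(0,e^{(L^2-u_j^2)/2+t}\big),
$$

with prior density proportional to $2^{-j}e^{-c_j^2/(4t)}$.

On the support of $H_0$, the log density ratio is $u_jv-L^2/2-t$, where $v$ is the normal coordinate. Hence (ii) holds and $\kappa(\theta)=(\theta^2+L^2)/2$. Up to a deterministic factor,

$$
B_n^V=\sum_j2^{-j}\int_0^1\exp\Big(\sqrt n\,u_jZ_n-nt-\frac{c_j^2}{4t}\Big)dt,\qquad Z_n\sim\mathcal N(0,1).
$$

Fix $Z_n=z$. Since $nt+c_j^2/(4t)\ge\sqrt n\,c_j$, this expression is at most $e^{\sqrt n\psi(z)}$. For a lower bound, keep one $j$ and restrict to $c_j/2\le\sqrt n\,t\le c_j/2+\delta$. For large $n$, this gives at least $2^{-j}\delta n^{-1/2}e^{\sqrt n(u_jz-c_j-\delta)}$.

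Thus $\xi=\psi(Z)$, and (4) is $K_{\psi/(\sqrt2\theta)}(Z)$. Rescaling $\psi$ proves the converse in Theorem 1.

Now take $0<\beta<2\epsilon_L$ and, up to a constant, $\psi(z)=L(z-\Phi^{-1}(\beta))_+$. The variable (5) equals $\beta/2<\epsilon_L$ with probability $\beta$, and is otherwise uniform on $(\beta,1)$. It therefore lies outside $[\epsilon_L,1-\epsilon_R]$ with probability $\min(\beta+\epsilon_R,1)$.

Choose $\beta$ close to $2\epsilon_L$, and then $L$ large. By the portmanteau theorem, the lower limit of the rejection probability is at least $\min(2\epsilon_L+\epsilon_R,1)-\zeta$ for every $\theta$. Equal thresholds give the first assertion of Theorem 3(I).

### 5.2 A rival with three densities

Let $H_0=\mathcal N_2(0,I)\otimes\mathrm{Bern}(\tau)$, and let $u_1,u_2$ be unit vectors. Give equal prior mass to

$$
H_j=\mathcal N_2(Lu_j,I)\otimes\mathrm{Bern}(\tau)\quad(j=1,2),\qquad H_3=\mathcal N_2(0,I)\otimes\mathrm{Bern}(\tau_1),
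$$

where $\tau_1>\tau$ solves $\mathrm{KL}(H_0\|H_3)=L^2/2$. All three laws are at the same divergence from $H_0$. Condition (ii) holds and $\kappa(\theta)=(\theta^2+L^2)/2$. The central limit theorem gives

$$
\xi=\max(Lu_1\cdot W,\ Lu_2\cdot W,\ \sigma Z),\qquad \sigma^2=\tau(1-\tau)\log^2\frac{\tau_1(1-\tau)}{\tau(1-\tau_1)},
$$

with $(W,Z)$ standard Gaussian in $\mathbb R^3$.

As $\tau\to0$, we have $\tau_1\to1-e^{-L^2/2}$ and $\sigma\to0$. Hence $\xi\to L\xi_0$ in $L^1$, where $\xi_0=\max(u_1\cdot W,u_2\cdot W,0)$. The only atom of $\xi_0$ is at zero, and the angle between $u_1$ and $u_2$ can give it any mass $\beta\in(0,1/2)$.

So (5) has the same law as in Section 5.1. For $\epsilon\le1/4$, choose $\beta$ just below $2\epsilon$, then $L$ large, then $\tau$ small. This completes Theorem 3(I).

### 5.3 An unrestricted rival

We use a prior on unions of small cells, in the spirit of the counterexample of Barron, Schervish and Wasserman (1999). Let $H_0=\mathcal U(0,1)$, and let $\psi$ be continuous with $|\psi|\le A$.

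At level $k\ge1$, divide $(0,1)$ into $N_k=k8^k$ equal cells. For a set $S$ of $k$ cells, let $H_S$ be uniform on their union. Let $\sqrt k\,z(S)$ be the number of these cells to the right of $1/2$ minus the number to the left. Give $H_S$ prior mass proportional to

$$
\binom{N_k}{k}^{-1}\exp\{-k^3+\sqrt k\,\psi(z(S))\}.
$$

Put $Z_n=n^{-1/2}\sum_i\operatorname{sign}(V_i-1/2)$. We split $B_n^V$ by level, omitting the prior's normalizing constant.

* *Level $n$.* With probability tending to one, the $V_i$ occupy distinct cells, and exactly one $S$ has positive likelihood. Its contribution is $\binom{N_n}{n}^{-1}(N_n/n)^n e^{-n^3+\sqrt n\psi(Z_n)}$, which is at least $e^{-n^3-n-A\sqrt n}$.
* *Levels $k>n$.* Their total has expectation at most $\sum_{k>n}e^{-k^3+A\sqrt k}=O(e^{-n^3-3n^2})$. By Markov's inequality, it is negligible relative to level $n$.
* *Levels $k<n$.* They contribute zero unless, at some such level, all observations lie in $k$ cells. This has probability at most $\sum_{k<n}e^k8^{-k(n-k)}\le n(e/8)^{n-1}\to0$.

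Therefore $\xi=\psi(Z)$, with no convexity restriction on $\psi$.

Take $0<\beta<\min(2\epsilon,1/2)$, and let $\psi(z)/L$ be $z$ clipped to $[\Phi^{-1}(\beta),\Phi^{-1}(1-\beta)]$. Then (5) has atoms of mass $\beta$ at both $\beta/2$ and $1-\beta/2$. Taking $\beta$ close to its upper bound and $L$ large proves Theorem 3(II).

### 5.4 A point of non-differentiability

Let $\mathcal M_0$ be $\mathcal N_d(\theta,I)$ with a standard normal prior, and let $\mathcal M_1$ be $\mathcal N_d(\eta,I)$ with $\eta$ uniform on $\{-1,1\}^d$. Conditions (i) and (ii) hold and the posterior is consistent. The BF is a nonconstant analytic function of the sample mean, so its predictive law is continuous.

Here $\kappa(\theta)=\sum_j(|\theta_j|-1)^2/2$, which is not differentiable at $\theta=0$. At that point,

$$
\ell_n=\sum_j\log\cosh(\sqrt n\,\Delta_{n,j})-nd/2 .
$$

Thus $BF_{10}\to0$ almost surely, the centered and scaled log BF tends to $\|\Delta\|_1$, and (iii) holds. By Lemma 3,

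$$
\mathrm{pr}p^L\Rightarrow\Pr\big(\|\Delta+\sqrt2\,\Delta'\|_1\le\|\Delta\|_1\,\big|\,\Delta\big).
$$

As $d\to\infty$, the ratio of the two norms tends to $\sqrt3$ by the law of large numbers. The limiting $p$-value therefore has mean tending to zero, which proves Theorem 3(III).

## 6 Discussion

Under (i)–(iii), the compatibility check is asymptotically valid when it flags unexpected support for the rival. When it flags unexpected support for the model being checked, its error can be twice the nominal level, and larger at points where $\kappa$ is not differentiable. This matters for the procedure of EN, which treats such excess support as a sign of misspecification.

Three limitations remain. First, the guarantees are pointwise in $\theta$ and come without rates. Second, condition (iii) leaves out comparisons whose log BF fluctuates on a scale smaller than $\sqrt n$. Third, the rival in Section 5.3 has no square-integrable envelope. We do not know whether the envelope alone, without total boundedness, suffices for Theorem 2(I).

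## Appendix A Proofs

Write $P=P_\theta$, and let $\gamma$ be standard Gaussian measure. Besides standard local asymptotic normality theory, we use four classical results.

* *Ehrhard (1983).* For convex sets $A,B$ of positive measure, $\Phi^{-1}\gamma\big(\tfrac{A+B}2\big)\ge\tfrac12\{\Phi^{-1}\gamma(A)+\Phi^{-1}\gamma(B)\}$.
* *Gaussian isoperimetry (Borell, 1975).* If $\gamma(A)\ge\Phi(z)$, the $r$-neighborhood of $A$ has measure at least $\Phi(z+r)$.
* *Efron–Stein (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).* A square-integrable function $G$ of independent variables satisfies $\operatorname{Var}G\le\sum_i\mathrm E\operatorname{Var}(G\mid\boldsymbol y_{-i})$.
* *Stepanov (Federer, 1969, 3.1.9).* A function $g$ on an open subset of $\mathbb R^d$ is differentiable at almost every $x$ where $g(x+h)-g(x)=O(|h|)$.

### A.1 Three lemmas

**Lemma 1.** *Assume (ii) and fix $C<\infty$. Let $Y_1,\dots,Y_N$ be independent, each with density at most $C$ relative to $P$. Uniformly over these laws and over probability measures $\mu$,*

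$$
\mathrm E\Big|\log\int e^{\sum_if_\eta(Y_i)}\mu(d\eta)-\log\int e^{\sum_i\mathrm Ef_\eta(Y_i)}\mu(d\eta)\Big|=o(N).
$$

*Proof.* After tilting $\mu$ by the second integrand, the difference becomes $\log\int\exp\sum_i\{f_\eta(Y_i)-\mathrm Ef_\eta(Y_i)\}\,d\mu$. Choose a $\delta$-net $g_1,\dots,g_J$ in $L^1(P)$ from the class $\{f_\eta1_{F\le B}\}$, and write

$$
f_\eta=f_\eta1_{F>B}+g_{j(\eta)}+\rho_\eta,\qquad |\rho_\eta|\le2B,\quad P|\rho_\eta|\le\delta .
$$

The suprema over $\eta$ of the absolute centered sums of the first two terms have means at most $2NC\,P(F1_{F>B})$ and $JB\sqrt N$. Centering the third term costs at most $NC\delta$.

Jensen's inequality gives $|\log\int e^ud\mu|\le\log\int e^{|u|}d\mu$. A second application, with independence, gives

$$
\mathrm E\log\int e^{\sum_i|\rho_\eta(Y_i)|}d\mu\le N\log(1+Ce^{2B}\delta).
$$

Divide by $N$, and let $N\to\infty$, $\delta\to0$ and $B\to\infty$ in that order. ∎

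Put $\omega(\eta)=-Pf_\eta-\kappa(\theta)$, whose essential infimum is zero. Suppose that a sample as in Lemma 1 has $N/n\to1$ and $\sum_i\mathrm Ef_\eta(Y_i)=nPf_\eta+o(n)$ uniformly in $\eta$. The lemma shows that its log marginal likelihood ratio is $-n\kappa(\theta)+o_P(n)$. Restricted to $\{\omega>c\}$, with $c>0$, it is at most $-n\{\kappa(\theta)+c\}+o_P(n)$. Hence, with probability tending to one,

$$
\Pi(\omega>c\mid Y_1,\dots,Y_N)\le e^{-nc/2}. \tag{6}
$$

**Lemma 2.** *Assume (i) and (ii), and put $b(\eta)=P(f_\eta s)$. Then $\kappa(\theta+h)-\kappa(\theta)=O(|h|)$. If $\kappa$ is differentiable at $\theta$ and $a=-\nabla\kappa(\theta)$, then for each $\delta>0$ there is $c>0$ such that $|b(\eta)-a|\le\delta$ for $\Pi$-almost every $\eta$ with $\omega(\eta)\le c$.*

*Proof.* Let $r_h=\sqrt{p_{\theta+h}}-\sqrt{p_\theta}$ and $d_h=\tfrac12(h\cdot s)\sqrt{p_\theta}$, so that $\|r_h-d_h\|_2=o(|h|)$. We have

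$$
p_{\theta+h}-p_\theta-(h\cdot s)p_\theta=(r_h-d_h)(\sqrt{p_{\theta+h}}+\sqrt{p_\theta})+d_hr_h .
$$

Integrate absolute values against $F$. The first term contributes $o(|h|)$ by Cauchy–Schwarz. The second contributes at most $B\|d_h\|_2\|r_h\|_2+\|d_h1_{F>B}\|_2\|Fr_h\|_2$ for every $B$, and hence also $o(|h|)$. Therefore, uniformly in $\eta$,

$$
\mathrm{KL}(p_{\theta+h}\|q_\eta)=\kappa(\theta)+\omega(\eta)-h\cdot b(\eta)+o(|h|).
$$

Since $|b(\eta)|\le M$, the first claim follows. Under differentiability, comparison with $\kappa(\theta+h)$ gives $h\cdot\{b(\eta)-a\}\le\omega(\eta)+o(|h|)$ for almost every $\eta$. Apply this to the $2d$ signed coordinate vectors of length $t$. Choose $t$ small, and then $c/t$ small. ∎

The next lemma is a form of the argument of Robins et al. (2000) without normality. Let $\lambda(x,\cdot)$ be the density of $\mathcal N(x,2I)$ relative to $\mathcal N(0,I)$.

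**Lemma 3.** *Assume (i), and put $S_n=n^{-1/2}(\log BF_{10}-c_n)$ for constants $c_n$. Suppose that $(S_n,\Delta_n)\Rightarrow(T,\Delta)$ along a subsequence, with $T$ atomless. Along that subsequence,*

$$
\mathrm{pr}p^L\Rightarrow\Gamma:=\mathrm E\big[1\{T'\le T\}\lambda(\Delta,\Delta')\mid T,\Delta\big].
$$

*If $T=a\cdot\Delta+\xi$ with $\xi$ independent of $\Delta$, then, for an independent standard normal $Z$,*

$$
\Gamma=\Pr\big(\xi'+\sqrt2\,|a|Z\le\xi\mid\xi\big). \tag{7}
$$

*Proof.* Let $G_{n,h}$ be the distribution function of $S_n$ under $\theta+h/\sqrt n$, set to zero when this point is outside $\Theta$. By Le Cam's third lemma, it converges to

$$
G_h(t)=\mathrm E\big[1\{T\le t\}e^{h\cdot\Delta-|h|^2/2}\big].
$$

The limit is continuous, so the convergence is uniform in $t$.

The $p$-value is the posterior average of $G_{n,h}(S_n)$ over $h$. By (i), we may replace the posterior by $\mathcal N(\Delta_n,I)$. Dominated convergence, on the events $\{|\Delta_n|\le R\}$, lets us replace $G_{n,h}$ by $G_h$. With $\phi_d$ the standard normal density on $\mathbb R^d$, we obtain

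$$
\mathrm{pr}p^L=\int G_h(S_n)\phi_d(h-\Delta_n)\,dh+o_P(1).
$$

The integral is a continuous function of $(S_n,\Delta_n)$, and $\int e^{h\cdot x'-|h|^2/2}\phi_d(h-x)\,dh=\lambda(x,x')$. This proves the first claim. Weighting by $\lambda$ gives $\Delta'$ the law $\mathcal N(\Delta,2I)$ and leaves the independent $\xi'$ unchanged, which gives (7). ∎

### A.2 Proof of Proposition 1

*Step 1: the denominator.* By Markov's inequality, $m_0(\boldsymbol y)/\prod_ip_\theta(y_i)=O_P(1)$. The ball $|\vartheta-\theta|\le1/n$ has prior mass of order $n^{-d}$. On this ball, the total variation distance between $P_\vartheta^n$ and $P^n$ is uniformly $O(n^{-1/2})$, so the average likelihood ratio over the ball tends to one in probability. Hence $\log BF_{10}=\ell_n+O_P(\log n)$.

*Step 2: reduction to cell counts.* Let $\mathcal G$ consist of the functions $\log\int e^{f_\eta}\mu(d\eta)$, as $\mu$ ranges over probability measures. This class contains every $f_\eta$ and has envelope $F$.

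It is also totally bounded in $L^2(P)$. Indeed, on $\{F\le B\}$ the exponential and logarithm are Lipschitz on the relevant ranges, and averaging preserves total boundedness. The remainder is controlled by $P(F^21_{F>B})\to0$.

Approximate a finite net of $\mathcal G$ by simple functions. This gives a partition $A_1,\dots,A_J$, with $w_j=P(A_j)>0$, such that

$$
\sup_{g\in\mathcal G}\|g-\bar g\|_{L^2(P)}\le\delta ,
$$

where $\bar g$ is the conditional mean of $g$ on the cells. We also regard $\bar g$ as a vector in $\mathbb R^J$. Let $U_n$ have coordinates $n^{-1/2}\sum_i\{1_{A_j}(y_i)-w_j\}$.

Given $\boldsymbol y_{-i}$, the variable $\ell_n$ is a constant plus $g(y_i)$, where $g\in\mathcal G$ is determined by the leave-one-out posterior. Apply Efron–Stein conditionally on the cell labels. By symmetry, the conditional mean of $\ell_n$ depends on the labels only through $U_n$, so

$$
\mathrm E\{T_n-\mathrm E(T_n\mid U_n)\}^2\le\delta^2. \tag{8}
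$$

Without conditioning, the same argument gives $\mathrm ET_n^2\le M^2$, which proves tightness.

*Step 3: convexity in the counts.* Put $R=\delta^{-1/2}$. Since $\mathrm E|U_n|^2\le1$, we have $\Pr(|U_n|>R)\le\delta$. Consider a core sample with $n_j=\lfloor nw_j-R\sqrt n\rfloor$ independent draws from each $P(\cdot\mid A_j)$. Let $\ell^\circ$ be its log marginal likelihood ratio and $\Pi^\circ$ its posterior. For $u\in\mathbb R^J$, define

$$
\Psi_n(u)=\frac1{\sqrt n}\mathrm E\Big[\ell^\circ-\mathrm E\ell_n+\log\int\exp\Big\{\sum_j(nw_j+\sqrt n\,u_j-n_j)\bar f_{\eta,j}\Big\}\Pi^\circ(d\eta)\Big]. \tag{9}
$$

This function is convex by Hölder's inequality, and

$$
|\Psi_n(u)-\Psi_n(v)|\le\sup_\eta|\bar f_\eta\cdot(u-v)|. \tag{10}
$$

Given $U_n=u$ with $|u|\le R$, the unordered sample is distributed as the core plus $N=n-\sum_jn_j\asymp\sqrt n$ independent observations from prescribed cells. Apply Lemma 1 to these additional observations, with $\mu=\Pi^\circ$ and $C=1/\min_jw_j$. It gives $\mathrm E(T_n\mid U_n=u)=\Psi_n(u)+o(1)$, uniformly over attainable $u$ with $|u|\le R$. Together with (8), this yields

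$$
\limsup_n\mathrm E\big(|T_n-\Psi_n(U_n)|\wedge1\big)\le2\delta<\tfrac12. \tag{11}
$$

*Step 4: passage to the limit.* Tightness, (10) and (11) show that $\Psi_n(0)$ is bounded. Along a further subsequence, $\Psi_n$ converges locally uniformly to a convex function $\Psi_\infty$, and $(T_n,\Delta_n,U_n)\Rightarrow(T,\Delta,U)$.

The pair $(\Delta,U)$ is Gaussian. Hence $U=D\Delta+D_1W$ for a standard Gaussian $W$ independent of $\Delta$, where $D$ has rows $P(1_{A_j}s)^\top$. Put $\Psi(x,w)=\Psi_\infty(Dx+D_1w)$. Then (11) gives (2).

The linear map $(x,w)\mapsto\bar f_\eta\cdot(Dx+D_1w)$ has squared norm $\operatorname{Var}_P\bar f_\eta\le M^2$. By (10), $\Psi$ is $M$-Lipschitz.

*Step 5: the score direction.* Suppose that $\kappa$ is differentiable at $\theta$, and take $c$ from Lemma 2. We have $\bar f_\eta\cdot Dx=P(\bar f_\eta s)\cdot x$ and $|P(\bar f_\eta s)-b(\eta)|\le\delta$. Therefore

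$$
|\bar f_\eta\cdot Dx-a\cdot x|\le2\delta|x|\quad\text{almost everywhere on }\{\omega\le c\}.
$$

The core satisfies (6). For fixed $u$, the exponent in (9) is $O(\sqrt n)$ uniformly in $\eta$. Restricting the integral to $\{\omega\le c\}$ thus changes its logarithm by $o_P(1)$.

It follows that the increment of this logarithm from $u$ to $u+Dx$, divided by $\sqrt n$, is within $2\delta|x|+o_P(1)$ of $a\cdot x$. It is also always bounded in absolute value by $M|x|$. Taking expectations and limits, with $u=D_1w$, proves (3). ∎

### A.3 Proof of Theorem 1

By tightness and the portmanteau theorem, (iii) is equivalent to every subsequential limit $T$ being atomless.

Fix a limit $(T,\Delta)$, and put $\xi=T-a\cdot\Delta$ and $\xi_\delta=\Psi(0,W)$. By (2) and (3), $(\xi_\delta,\Delta)\Rightarrow(\xi,\Delta)$ as $\delta\to0$. Hence $\xi$ is independent of $\Delta$.

We now use the known Gaussian rearrangement of a convex function (see Valettas, 2019). Let $\psi_\delta(z)$ be the lower $\Phi(z)$-quantile of $\xi_\delta$. The set $\{w:\Psi(0,w)\le\psi_\delta(z)\}$ is convex and has measure at least $\Phi(z)$. Ehrhard's inequality, applied to two such sets, shows that $\psi_\delta$ is midpoint convex. Isoperimetry shows that $0\le\psi_\delta(z+r)-\psi_\delta(z)\le Mr$ for $r>0$.

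The medians $\psi_\delta(0)$ are bounded as $\delta\to0$. Along a subsequence, $\psi_\delta$ therefore converges to a convex, nondecreasing, $M$-Lipschitz function $\psi_0$, and $\xi$ has the law of $\psi_0(Z)$.

If $a\ne0$, then $T$ has an independent nondegenerate Gaussian component. So (iii) holds, and (7) has the law of $K_\psi(Z)$ with $\psi=\psi_0/(\sqrt2|a|)$. If $a=0$ and (iii) holds, then $\xi=T$ is atomless and (7) is uniform. ∎

### A.4 Proof of Theorem 2

By Lemma 3 and the portmanteau theorem, it suffices to prove the tail bounds for $\Gamma$, for each subsequential limit $(T,\Delta)$.

*Part (I).* Take $\Psi$ from Proposition 1, and define $g_t(x)=\gamma\{w:\Psi(x,w)<t\}$. We claim that, for all $x,z,t$,

$$
\tfrac12\{g_t(x+z)+g_t(x-z)\}\le\max\{\tfrac12,g_t(x)\}. \tag{12}
$$

Suppose that the left side exceeds $1/2$. The open convex sets defining $g_t(x\pm z)$ then have positive measure, and their Minkowski average lies in the set defining $g_t(x)$. If either has measure one, it is the whole space, and $g_t(x)=1$.

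Otherwise write $\Phi^{-1}g_t(x\pm z)=m\pm r$, where necessarily $m>0$. Ehrhard's inequality gives $g_t(x)\ge\Phi(m)$. Moreover, $\Phi(m+r)+\Phi(m-r)$ decreases in $|r|$, so it is at most $2\Phi(m)$. This proves (12).

Put $T_\delta=\Psi(\Delta,W)$ and

$$
p_\delta=\mathrm E\big[1\{T_\delta'\ge T_\delta\}\lambda(\Delta,\Delta')\mid T,\Delta,W\big].
$$

Averaging (12) over $z\sim\mathcal N(0,2I)$ gives

$$
p_\delta\ge\min\{\tfrac12,\ 1-g_{T_\delta}(\Delta)\}.
$$

Given $\Delta$, the variable $1-g_{T_\delta}(\Delta)$ is the ordinary upper-tail $p$-value of $\Psi(\Delta,W)$, with ties included. Hence $\Pr(p_\delta\le\alpha)\le\alpha$ for every $\alpha<1/2$.

It remains to let $\delta\to0$. We have

$$
\mathrm E|p_\delta-(1-\Gamma)|\le\mathrm E\Big[\lambda(\Delta,\Delta')\,\big|1\{T_\delta'\ge T_\delta\}-1\{T'>T\}\big|\Big].
$$

The indicators agree with probability tending to one, by (2) and $\Pr(T=T')=0$. The weight $\lambda(\Delta,\Delta')$ has mean one and a law that does not depend on $\delta$. The right side therefore tends to zero, and $\Pr(1-\Gamma<\alpha)\le\alpha$. Letting $\alpha\downarrow\epsilon$ proves (I).

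*Part (II).* By Appendix A.3, formula (7) applies. Restricting it to $Z\le0$ gives

$$
\Gamma\ge\tfrac12\Pr(\xi'\le\xi\mid\xi).
$$

The conditional probability is an ordinary lower-tail $p$-value, so $\Pr(\Gamma\le\epsilon)\le2\epsilon$. Adding the two tail bounds gives the compatibility guarantee.

Almost everywhere differentiability of $\kappa$ follows from Lemma 2 and Stepanov's theorem. ∎
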